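# THE GEOMETRIC COMBINATION ESTIMATOR BEYOND THE DATA IN $d$-DIMENSIONAL SPARSE CONTINGENCY TABLES

Claude

*Autonomous unpublished manuscript*

The geometric combination estimator is studied in regions of an ordinal table that contain no observations. It is shown that, with a Gaussian kernel, it extrapolates optimally. Given a bound on the second derivatives of the log probabilities, a data-based smoothing parameter yields the local minimax rate of relative error at interior cells, provided that this rate tends to zero and the table is fine enough. Next, consider fine tables with $K$ cells, sample size $N$ and probabilities $K^{-1}N^{-V}$, where $V$ has $m\ge2$ bounded derivatives, is steep in the tails and increases toward the edges. A combination of $m$ kernel estimates has vanishing relative error uniformly over cells of probability at least $e^{-D}/(NK)$ if $D=o((\log N)^{1-1/m})$. Over a smooth neighborhood of the table no estimator goes further, and no linear estimator goes beyond $D=O(\log\log N)$. For uniformly analytic $V$, a growing number of factors reaches $K^{-1}N^{-1-c}$. Within a class of kernels that includes the Epanechnikov, only normal kernels allow the two-factor estimator with one nonrandom smoothing parameter to reach even $D=0$.

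## 1. Introduction

A large ordinal table can be sparse in two ways. Its observations may be spread thinly over all of the cells, or entire regions, typically the corners, may be empty. In the second case the probabilities differ by orders of magnitude, and an estimate of a small probability is informative only if its relative error is small.

Dong and Simonoff (1995) (hereafter DS) adapted to tables the estimator of Terrell and Scott (1980), a product of powers of kernel estimates. Its purpose was to match the summed squared error rate of a higher order kernel while staying nonnegative. Jones and Foster (1993) likewise treated it as a nonnegative counterpart of the additive combination of Schucany and Sommers (1977). The theorems of DS take every cell probability to be of order $K^{-1}$, and then the two combinations have the same rate. Their hockey example, however, has a large empty corner. What does the geometric combination estimate in such a corner?

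Relative error for sparse tables was studied by Simonoff (1983), for probabilities of order $K^{-1}$, and by Aerts, Augustyns and Janssen (1997), for local polynomial smoothers. Estimation beyond the sample has been the subject of extreme value theory, where a model or scaling law for the tail is fitted; see Hall and Weissman (1997) and Drees and de Haan (2015). Albert, Dutfoy and Girard (2020) examined how far such approximations can be carried in one dimension. De Valk (2016) reached polynomially small multivariate probabilities, with consistency for the ratio of the logarithms. Closest in mechanism are the local likelihood estimators of Loader (1996) and Hjort and Jones (1996). Their log-linear version removes, by estimating a slope, the same bias factor that is cancelled below.

In this paper we show that the geometric combination with a Gaussian kernel extrapolates, although it fits no model and estimates no slope. Under the smoothness, steepness and edge conditions of Section 3, it does so as far as any estimator can. Estimators that are linear in the counts, with nonrandom weights, cannot. These include kernel estimators of every order, boundary kernel estimators and local polynomial smoothers, and taking positive parts does not help them. Thus the geometric and additive combinations are not equivalent for tables with empty regions.

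The next section gives the rate of relative error at a single cell. Section 3 treats uniform consistency, the limits for other estimators and the choice of kernel. A numerical illustration is in Section 4. All proofs are in the Appendix.

## 2. The geometric combination estimator at a single cell

**2.1. Gaussian kernel estimation for discrete data.** Let $T=\{1,\dots,k\}^d$ and $K=k^d$, and let $X_1,\dots,X_N$ be a random sample from $\{p(I):I\in T\}$. The dimension $d$ is fixed. The table and the cell under study may change with $N$. Write $\phi_h(u)=(2\pi h^2)^{-d/2}e^{-|u|^2/2h^2}$ and

$$\tilde p(I\mid h)=N^{-1}\sum_{n=1}^N\phi_h(I-X_n),\qquad \mu_h(I)=E\,\tilde p(I\mid h).$$

The form of the estimator recommended by DS is

$$p^*(I\mid h)=\tilde p(I\mid h)^{4/3}\,\tilde p(I\mid 2h)^{-1/3}.\tag{1}$$

More generally, for distinct positive $\alpha_1,\dots,\alpha_m$, let

$$p_m^*(I\mid h)=\prod_{s=1}^m\tilde p(I\mid\alpha_sh)^{a_s},\qquad a_s=\prod_{j\ne s}\frac{\alpha_j^2}{\alpha_j^2-\alpha_s^2}.\tag{2}$$

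By Lagrange interpolation, $\sum_s a_sQ(\alpha_s^2t)=Q(0)$ for every polynomial $Q$ of degree less than $m$. Unless stated otherwise $\alpha_s=s$, so that $p_2^*=p^*$. Note that DS used kernels of compact support. Section 3.3 explains why we do not.

The idea is as follows. Suppose that $\log p$ is nearly linear near $I$, with slope $\theta$. The terms $\phi_h(I-J)p(J)$ then peak at distance $h^2\theta$ from $I$, in the direction of the data. Hence $\tilde p(I\mid h)$ can be stable when there are no observations near $I$. It is too large by the factor $\exp(h^2\theta^2/2)$, but this factor cancels in (1), however large it is.

**2.2. Choosing $h$.** Let $\mathcal P(\kappa)$ be the class of tables with $p=e^\ell$ on $T$, where $\ell\in C^2(\mathbb R^d)$ and $\|\nabla^2\ell\|\le\kappa$. (Norms of derivatives are operator norms.) In particular, all local log odds ratios are at most $\kappa$ in absolute value.

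Fix a cell $I$, and let $P(\rho)$ be the total probability of the cells $J$ with $|J-I|\le\rho$. Define

$$r=\inf\{\rho>0:\kappa^2\rho^4NP(\rho)\ge1\},\qquad \varepsilon=\kappa r^2,\qquad\theta=|\nabla\ell(I)|.$$

At radius $r$, the effect of curvature balances the sampling error. Let $n(\rho)$ be the number of observations with $|X_n-I|\le\rho$, and set

$$\hat r=\inf\{\rho>0:\kappa^2\rho^4n(\rho)\ge1\},\qquad\hat\tau=1+\log\{\kappa^2\hat r^4n(4\hat r)\}.$$

Note that $\hat\tau\ge1$. Let $\hat h$ be the smallest integer power of 2 that is at least $14\hat r/\hat\tau^{1/2}$. This rule uses only the counts and $\kappa$.

**2.3. The local rate of convergence.**

**THEOREM 1.** *Let $p\in\mathcal P(\kappa)$, where $\kappa$ may depend on $N$, and put $h_0^2=r^2/(1+\theta r)$. Suppose that $\varepsilon\to0$, that $h_0^2/\log(1/\varepsilon)\to\infty$, and that all lattice points within distance $\kappa^{-1/2}$ of $I$ belong to $T$. Then*

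$$p^*(I\mid\hat h)/p(I)=1+O_p(\varepsilon).$$

The condition on $h_0$ says that the kernel covers many cells. The next theorem shows that the rate cannot be improved at any such table and cell.

**THEOREM 2.** *For each $\eta>0$ there is $c=c(\eta,d)>0$ with the following property. Let $p\in\mathcal P(\kappa)$ and $N\varepsilon^2\ge2$, as holds eventually under the conditions of Theorem 1. Then there is $q\in\mathcal P((1+\eta)\kappa)$, with $|\log(q/p)|\le\eta\varepsilon$ on $T$, such that every nonnegative estimator $\hat p$ satisfies*

$$\max_{\pi\in\{p,q\}}\Pr\nolimits_\pi\{|\log(\hat p/\pi(I))|\ge c\varepsilon\}\ge1/4.$$

For a sparse table with $p\asymp K^{-1}$ and $\kappa\asymp k^{-2}$, we have $\varepsilon\asymp N^{-2/(d+4)}$, the usual rate for two derivatives. In an empty region $r$ is essentially the distance to the data, and $\varepsilon$ is the error of continuing $\log p$ linearly over that distance. One rule covers both cases and the transition between them, with no logarithmic loss.

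## 3. Uniform estimation beyond the data

**3.1. Tables with empty regions.** Put $\Lambda=\log N$. Throughout this section $k\ge\Lambda^2$ and

$$p(I)=K^{-1}N^{-V(I/k)},\tag{3}$$

where $V$ may depend on $N$. Define the *depth* of a cell by

$$D(I)=-\log\{NKp(I)\}=\Lambda\{V(I/k)-1\}.$$

All of the cells of depth at least $D$ together have expected count at most $e^{-D}$. If $D\to\infty$, they are all empty with probability tending to 1.

For fixed $m\ge2$, $L>0$ and $0<\gamma<1$, let $\mathcal V_m(L,\gamma)$ consist of the functions $V\in C^m(\mathbb R^d)$ such that:

- (V1) $\|\nabla^jV\|\le L$ for $1\le j\le m$;
- (V2) $|\nabla V|\ge\gamma$ at all points of $[0,1]^d$ where $V\ge1-\gamma$;
- (V3) the outward normal derivative of $V$ is at least $\gamma$ on each face of $[0,1]^d$.

Condition (V2) excludes plateaus in the tails. Condition (V3) says that the probabilities fall toward the edges. Neither unimodality nor symmetry is required. An example, for every $m$, is the normal table

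$$p(I)\propto\exp\{-8\Lambda|I/k-x_0|^2\},\qquad x_0=(\tfrac12,\dots,\tfrac12).\tag{4}$$

**THEOREM 3.** *Suppose that $V\in\mathcal V_m(L,\gamma)$ and $0\le D_N=o(\Lambda^{1-1/m})$. Let $h=k(t/\Lambda)^{1/2}$, where $t$ is any nonrandom sequence with $\Lambda t^m\to0$ and $\Lambda t/(D_N+\log\Lambda)\to\infty$. Then*

$$\max_{I:\,D(I)\le D_N}\left|\frac{p_m^*(I\mid h)}{p(I)}-1\right|\to0\quad\text{in probability.}$$

In particular, (1) reaches every depth $o(\sqrt{\log N})$. Edge cells are not excluded, and no boundary kernel is used, because (V3) moves the effective window into the table.

For analytic $V$, a slowly growing number of factors gains a power of $N$.

**THEOREM 4.** *Suppose that $V\in\mathcal V_3(L,\gamma)$. Suppose also that $V$ extends holomorphically to $\{z\in\mathbb C^d:\operatorname{dist}(z,[0,1]^d)<\gamma\}$, with first and second derivatives bounded there by $L$. In (2), take $m=\lceil(\log\Lambda)/5\rceil$ and $\alpha_s^2=1+s/m$. There are constants $t,c\in(0,1)$, depending only on $d,L,\gamma$, such that for $h=k(t/\Lambda)^{1/2}$,*

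$$\max_{I:\,p(I)\ge K^{-1}N^{-1-c}}\left|\frac{p_m^*(I\mid h)}{p(I)}-1\right|\to0\quad\text{in probability.}$$

For the table (4), this covers a band of cells that forms a nonvanishing fraction of the table and is, with probability tending to 1, entirely empty.

**3.2. Limits for other estimators.** Given a table (3) with $V\in\mathcal V_m(L,\gamma)$ and a fixed $0<\eta<\gamma$, let $\mathcal N_\eta$ be the set of tables of the form (3) whose exponent $V'$ satisfies $\|\nabla^j(V'-V)\|\le\eta$ for $0\le j\le m$. Call $\hat p$ *consistent at $I$ over $\mathcal N_\eta$* if $\hat p/q(I)\to1$ in probability under every sequence $q\in\mathcal N_\eta$. Each such $V'$ lies in $\mathcal V_m(L+\eta,\gamma-\eta)$. The estimator of Theorem 3 is therefore consistent over $\mathcal N_\eta$ at all cells with $D(I)\le D_N$, provided that the neighboring table also puts the cell at depth at most $D_N$.

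To compare like with like, we must keep the depth of the cell essentially fixed. Let $\mathcal N_\eta(I)$ consist of those $q\in\mathcal N_\eta$ with $|\log(q(I)/p(I))|\le1$, and define consistency over it in the same way. By Theorem 3, $p_m^*$ is consistent at $I$ over $\mathcal N_\eta(I)$, for suitable nonrandom $h$, whenever $\max\{D(I),0\}=o(\Lambda^{1-1/m})$.

An estimator is *linear* if it equals $\sum_n\omega(X_n)$ for a nonrandom real function $\omega$. This function may depend on $N$, $I$ and the central table $p$.

**THEOREM 5.** *Suppose that $V\in\mathcal V_m(L,\gamma)$ and $0<\eta<\gamma$.*

*(a) If $\liminf D(I)/\Lambda^{1-1/m}>0$, no estimator is consistent at $I$ over $\mathcal N_\eta(I)$.*

*(b) If $D(I)/\log\Lambda\to\infty$, no linear estimator, and no positive part of one, is consistent at $I$ over $\mathcal N_\eta(I)$.*

Thus the range of depths in Theorem 3 is exactly the attainable one. Additional derivatives extend it, but they do not take linear estimators beyond order $\log\log N$. Part (b) uses the familiar principle that linear methods must perform well on the convex hull of the model [see Donoho and Johnstone (1998)]. Here the principle is applied to characteristic functions, so that the failure is in probability and not merely in mean square.

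**3.3. Choosing the kernel.** The shape of a kernel ordinarily affects only constants. Here it determines whether the estimator is consistent.

**THEOREM 6.** *Let $W$ be a continuous probability density with $W(u)\le W(u/2)$ and $W(u)\le Ce^{-c|u|^2}$ for some $C,c>0$. Form (1) with $h^{-d}W(\cdot/h)$ in place of $\phi_h$, taking $p^*=0$ when both kernel estimates vanish. Suppose that, for the table (4) and some nonrandom sequence $h\ge1$,*

$$\max_{I:\,D(I)\le0}|p^*(I\mid h)/p(I)-1|\to0\quad\text{in probability.}$$

*Then $W$ is a centered normal density.*

In particular, the product Epanechnikov kernel fails for every such sequence $h$. The proof reduces to a characterization of the normal law of the kind given by Pólya (1923).

## 4. Numerical illustration and practical limits

Table 1 shows the systematic errors for a finely discretized univariate normal distribution, with $h$ equal to one quarter of the standard deviation. The entries come from an exact formula. In the continuous limit, at $z$ standard deviations from the mean and with a bandwidth of $b$ standard deviations,

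$$\mu_h/p=(1+b^2)^{-1/2}\exp\{z^2b^2/(2+2b^2)\}.$$

TABLE 1. *Ratios to the true cell probability*

| $z$ | $\mu_h$ | $\mu_{2h}$ | $\frac43\mu_h-\frac13\mu_{2h}$ | $\mu_h^{4/3}\mu_{2h}^{-1/3}$ |
|---|---|---|---|---|
| 0 | 0.97 | 0.89 | 1.00 | 1.00 |
| 2 | 1.09 | 1.33 | 1.01 | 1.02 |
| 4 | 1.55 | 4.43 | 0.59 | 1.10 |
| 5 | 2.02 | 10.90 | −0.93 | 1.15 |
| 6 | 2.80 | 32.73 | −7.18 | 1.23 |

The two combinations agree near the center. In the tail the additive one is negative, while the geometric one remains close to the truth.

The table ignores sampling error, and the theorems are asymptotic in $\log N$, so neither establishes good performance in small samples. Theorem 1 requires a known $\kappa$. The single smoothing parameter of Theorems 3 and 4 is chosen for the tails and oversmooths the center. Finally, the perturbations used in Theorem 5 are not analytic, and no optimality is claimed for Theorem 4.

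## APPENDIX

The letters $C$ and $c$ denote positive constants that do not depend on $N$ or on the cell. Fix a smooth function $\psi$, compactly supported in the open unit ball, with $0\le\psi\le1$ and $\psi(0)=1$. The first lemma is a lattice version of Laplace's method.

**LEMMA 1.** *Let $p\in\mathcal P(\kappa)$, $h\ge1$ and $\kappa h^2\le1/2$. Let $u_h$ maximize the strongly concave function $\ell(u)-|u-I|^2/2h^2$, and let $\ell_h$ be the maximum. Then $|u_h-I|\le2h^2\theta$ and*

$$\frac{h^2\theta^2}{2(1+\kappa h^2)}\le\ell_h-\ell(I)\le\frac{h^2\theta^2}{2(1-\kappa h^2)}.\tag{5}$$

*Suppose that all lattice points within distance $\rho$ of $u_h$ belong to $T$, and put $\delta=e^{-h^2}+e^{-\rho^2/8h^2}$. Then*

$$\mu_h(I)e^{-\ell_h}=1+O(\kappa h^2+\delta).\tag{6}$$

*If also $\|\nabla^3\ell\|\le\kappa_3$, then*

$$\mu_h(I)e^{-\ell_h}=\det\{\mathrm{Id}-h^2\nabla^2\ell(u_h)\}^{-1/2}+O(\kappa_3h^3+\delta).\tag{7}$$

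*If $\kappa h^2+\delta$ is below a sufficiently small constant, then*

$$\frac{\operatorname{Var}\tilde p(I\mid h)}{\mu_h(I)^2}\le\frac{Ce^{-h^2\theta^2/3}}{Nh^dp(I)}.\tag{8}$$

*All constants depend only on $d$.*

PROOF. We have $u_h-I=h^2\nabla\ell(u_h)$, so $|u_h-I|\le h^2\theta+|u_h-I|/2$. Also, $\ell(I+v)$ lies between $\ell(I)+\nabla\ell(I)\cdot v\pm\kappa|v|^2/2$. Subtracting $|v|^2/2h^2$ and maximizing gives (5).

With $v=J-u_h$ and $R(v)=\ell(u_h+v)-\ell(u_h)-\nabla\ell(u_h)\cdot v$,

$$\phi_h(I-J)e^{\ell(J)}=e^{\ell_h}\phi_h(v)e^{R(v)},\qquad|R(v)|\le\kappa|v|^2/2\le|v|^2/4h^2.\tag{9}$$

By Poisson summation, a normal density whose covariance is at least $s^2\,\mathrm{Id}$, with $s\ge1/2$, sums to $1+O(e^{-2\pi^2s^2})$ over any translate of $\mathbb Z^d$. Hence the sum of $\phi_h(v)e^{R(v)}$ over all $J\in\mathbb Z^d$ lies between the two quantities $(1\pm\kappa h^2)^{-d/2}\{1+O(e^{-h^2})\}$. Likewise,

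$$\sum_{J\in\mathbb Z^d}\phi_h(v)e^{3|v|^2/8h^2}\le C.\tag{10}$$

Lattice points outside $T$ have $|v|>\rho$, so by (10) they contribute at most $Ce^{-\rho^2/8h^2}$. This proves (6).

For (7), let $Q(v)=v^{\mathsf T}\nabla^2\ell(u_h)v/2$. Then

$$|e^R-e^Q|\le\kappa_3|v|^3e^{|v|^2/4h^2}\le C\kappa_3h^3e^{3|v|^2/8h^2}.$$

Apply (10) to this difference and Poisson summation to $\phi_he^Q$.

Finally, $\phi_h^2=(4\pi h^2)^{-d/2}\phi_{h/\sqrt2}$, and (9) with $h/\sqrt2$ in place of $h$ gives $\mu_{h/\sqrt2}(I)\le C\exp(\ell_{h/\sqrt2})$. By (6), the left side of (8) is at most $C(Nh^d)^{-1}\exp(\ell_{h/\sqrt2}-2\ell_h)$. By (5), $\ell_{h/\sqrt2}-\ell(I)\le h^2\theta^2/3\le\ell_h-\ell(I)$. This gives (8). □

**PROOF OF THEOREM 1.** Since $P$ is right continuous,

$$NP(r-)\le\varepsilon^{-2}\le NP(r).\tag{11}$$

Note that $r\ge h_0\to\infty$ and $r=o(\kappa^{-1/2})$. Within distance $\kappa^{-1/2}$ of $I$, the function $\ell$ differs from its tangent plane by at most $1/2$. Therefore, for $r/2\le\rho\le\kappa^{-1/2}$,

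$$c\rho^dp(I)e^{3\theta\rho/4}\le P(\rho)\le C\rho^dp(I)e^{\theta\rho}.\tag{12}$$

For the lower bound, count the cells in the ball of radius $\rho/8$ whose center is at distance $7\rho/8$ from $I$ in the direction of the gradient. From (11) and (12),

$$\varepsilon^2NP(2r)\ge\frac{P(2r)}{P(r)}\ge ce^{\theta r/2},\qquad\varepsilon^2NP(8r)\le\frac{P(8r)}{P(r/2)}\le Ce^{8\theta r}.$$

By (11) and Chebyshev's inequality, with probability tending to 1 we have $n(r/2)\le2\varepsilon^{-2}$, and $n(2r)$ and $n(8r)$ are within a factor of 2 of their means. On this event $r/2\le\hat r\le2r$. Hence $n(2r)\le n(4\hat r)\le n(8r)$, and

$$\max(1,\theta r/2-C)\le\hat\tau\le8\theta r+C.$$

So $\hat h$ and $2\hat h$ belong to the nonrandom set $H$ of powers of 2 satisfying

$$49r^2/(8\theta r+C)\le h^2\le Ch_0^2.$$

This set has boundedly many elements. Each $h\in H$ satisfies $h\asymp h_0$, $\kappa h^2=O(\varepsilon)$, $h^2\theta=O(r)$ and $h^2\theta^2\ge6\theta r-C$.

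For $h\in H$ we have $|u_h-I|=O(r)$, so Lemma 1 applies with $\rho=\kappa^{-1/2}/2$. Here $\delta=O(\varepsilon)$, by the assumption on $h_0$ and the inequality $e^{-1/(32\kappa h^2)}\le32\kappa h^2$. Since $\kappa h^4\theta^2=O(\varepsilon)$, (5) and (6) yield

$$\log\mu_h(I)=\ell(I)+h^2\theta^2/2+O(\varepsilon).$$

By (11) and (12), $1/\{Np(I)\}\le C\varepsilon^2r^de^{\theta r}$. The right side of (8) is therefore at most

$$C\varepsilon^2(1+\theta r)^{d/2}e^{-\theta r}\le C\varepsilon^2.$$

It follows that

$$\max_{h\in H}\,\bigl|\log\tilde p(I\mid h)-\ell(I)-h^2\theta^2/2\bigr|=O_p(\varepsilon).$$

The terms in $h^2\theta^2$ cancel in (1). □

**PROOF OF THEOREM 2.** Under the conditions of Theorem 1, (11) and (12) give $N\varepsilon^2\ge P(\kappa^{-1/2})/P(r)\ge c\varepsilon^{-d/2}\to\infty$, as asserted.

We use the two-point method [Tsybakov (2009), Chapter 2]. Let $a=\min(1,\eta,\eta/\sup\|\nabla^2\psi\|)$ and $g(u)=a\varepsilon\psi((u-I)/r)$. Put $q=pe^{-g}/Z$, where $Z=E_pe^{-g}$. Then $q\in\mathcal P((1+\eta)\kappa)$. Inequality (11) holds for every table, so Jensen's inequality gives

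$$0\le-\log Z\le E_pg\le a\varepsilon P(r-)\le a\varepsilon/2.$$

Thus $|\log(q/p)|\le a\varepsilon$ on $T$, and $\log\{p(I)/q(I)\}\ge a\varepsilon/2$. The Kullback–Leibler divergence for one observation is

$$E_pg+\log Z\le E_p(g+e^{-g}-1)\le a^2\varepsilon^2P(r-)/2\le1/(2N).$$

By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. The events $\{|\log(\hat p/\pi(I))|<a\varepsilon/4\}$, $\pi=p,q$, are disjoint. The result follows with $c=a/4$. □

For a table (3), take $\ell(u)=-\log K-\Lambda V(u/k)$ and $\kappa=L\Lambda/k^2$. With $x=I/k$ and $h=k(t/\Lambda)^{1/2}$, we have $\kappa h^2=Lt$ and $h^2\theta^2=\Lambda t|\nabla V(x)|^2$. Moreover, $u_h=ky(t)$ and $\ell_h=-\log K-\Lambda V_t$, where

$$y(t)=x-t\nabla V(y(t)),\qquad V_t=V(y(t))+\tfrac t2|\nabla V(y(t))|^2.\tag{13}$$

The quantity $V_t$ is the Moreau envelope of $V$ at $x$.

**LEMMA 2.** *Let $V\in\mathcal V_2(L,\gamma)$. There are constants $t_1\le1$, $c$ and $C$, depending only on $d,L,\gamma$, such that the following hold for large $N$ and $(\log\Lambda)/\Lambda\le t\le t_1$. Lemma 1, including (8), applies at every cell with $\delta\le2e^{-c\Lambda t}$. Further,*

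$$\Pr\Bigl\{\max_{I:\,D(I)\le\gamma^2\Lambda t/6}\Bigl|\log\frac{\tilde p(I\mid h)}{\mu_h(I)}\Bigr|>\frac C\Lambda\Bigr\}\le C\Lambda^{5d+2}e^{-c\Lambda t}.$$

PROOF. Write $y=y(t)$, so that $|y-x|\le Lt$, and take $t_1$ small. If $x_j\le\gamma/4L$, then $y$ is within $\gamma/2L$ of a point on the face where the $j$th coordinate is zero. By (V1) and (V3), $\partial_jV(y)\le-\gamma/2$, and so $y_j\ge\gamma t/2$. If $x_j>\gamma/4L$, then $y_j\ge\gamma/4L-Lt\ge\gamma t/2$. Similarly $y_j\le1-\gamma t/2$. We may therefore take $\rho=k\gamma t/4$. Then $\rho^2/8h^2=\gamma^2\Lambda t/128$, while $h^2\ge\Lambda^3t$. This proves the first statement.

Since $h/k\ge1/\Lambda$, the right side of (8) is at most

$$C\Lambda^d\exp\{D(I)-\Lambda t|\nabla V(x)|^2/3\}.$$

Let $S$ be the set of cells in the maximum. If $V(x)<1-\gamma$, the exponent is at most $-\gamma\Lambda$. At the other cells of $S$ it is at most $-\gamma^2\Lambda t/6$, by (V2).

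Choose a maximal $k\Lambda^{-4}$-separated subset of $S$. It has $O(\Lambda^{4d})$ elements. By Chebyshev's inequality, $|\tilde p/\mu_h-1|\le1/\Lambda$ at all of them, outside an event of the stated probability.

Now regard $\log\tilde p(u\mid h)$ and $\log\mu_h(u)$ as functions of $u\in[0,k]^d$. Their gradients are convex combinations of the vectors $(J-u)/h^2$, $J\in T$, and so have length at most $\sqrt d\,\Lambda^2/k$. Passing from the subset to all of $S$ therefore adds only $O(\Lambda^{-2})$. □

**PROOF OF THEOREM 3.** By (13) and the implicit function theorem,

$$y'(t)=-\{\mathrm{Id}+t\nabla^2V(y)\}^{-1}\nabla V(y),\qquad\frac{d}{dt}V_t=-\tfrac12|\nabla V(y)|^2$$

on $[0,1/2L]$. By (V1), $y$ has $m-1$ bounded derivatives there, and hence $V_t$ has $m$. The bounds are uniform in $x$. Since $V_0=V(x)$, Taylor's theorem and the interpolation property of the $a_s$ give

$$\sum_sa_sV_{s^2t}=V(x)+O(t^m).$$

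Eventually $D_N\le\gamma^2\Lambda t/6$. Apply (6) and Lemma 2 with $s^2t$ in place of $t$, for $s=1,\dots,m$. With probability tending to 1, uniformly over $D(I)\le D_N$,

$$\log\{p_m^*(I\mid h)/p(I)\}=O(\Lambda t^m+t+e^{-c\Lambda t}+\Lambda^{-1})=o(1).\qquad□$$

**PROOF OF THEOREM 4.** Let $t_0=\gamma/2L$. For complex $w$ with $|w|<t_0$, the map $y\mapsto x-w\nabla V(y)$ is a contraction of the closed complex ball of radius $\gamma/2$ about $x$. Its fixed point $y(w)$ is holomorphic in $w$, and agrees with (13) for real $w$. The function

$$g(w)=\Lambda\Bigl[V(y(w))-V(x)+\frac w2\sum_j\{\partial_jV(y(w))\}^2\Bigr]+\frac12\operatorname{tr}\log\{\mathrm{Id}+w\nabla^2V(y(w))\}$$

is holomorphic on this disc, with $g(0)=0$ and $|g|\le C\Lambda$.

Take $t=\min(t_1/2,\,e^{-6}t_0/16)$, and let the constant $c$ of the theorem be $\gamma^2t/6$. The cells in the theorem are then those with $D(I)\le\gamma^2\Lambda t/6$. Each $\alpha_s^2t$ lies in $[t,2t]$. With $\kappa_3=L\Lambda/k^3$ we have $\kappa_3(\alpha_sh)^3=O(\Lambda^{-1/2})$. By (7), Lemma 2 and a union bound over $s$, with probability tending to 1,

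$$\log\{\tilde p(I\mid\alpha_sh)/p(I)\}=-g(\alpha_s^2t)+O(\Lambda^{-1/2})$$

uniformly in $s$ and in these cells. Next,

$$|a_s|=\frac{(2m)!}{m!\,(m+s)\,(s-1)!\,(m-s)!}\le\binom{2m}{m}\binom{m-1}{s-1},$$

so $\sum|a_s|\le8^m\le8\Lambda^{0.42}$. By Cauchy's estimates, $g$ differs on $[0,2t]$ from its Taylor polynomial of degree $m-1$ by at most $C\Lambda(2t/t_0)^m$. Hence

$$\Bigl|\sum_sa_sg(\alpha_s^2t)\Bigr|\le C\Lambda(16t/t_0)^m\le C\Lambda e^{-6m}\le C\Lambda^{-1/5}.$$

On the same event, therefore, $\log(p_m^*/p)=O(\Lambda^{-1/5}+\Lambda^{-0.08})$ uniformly. □

**PROOF OF THEOREM 5.** Write $x=I/k$ and $D=D(I)$.

(a) Choose $0<b\le1$ such that eventually $D\ge2bL\Lambda^{1-1/m}$, and put $\rho=b\Lambda^{-1/m}$. For a fixed $0<a<1$, let

$$q(J)\propto p(J)\exp\{-a\Lambda\rho^m\psi((J/k-x)/\rho)\}.$$

The cells affected by the exponential factor have depth at least $D-L\Lambda\rho\ge D/2$. Their total probability is thus $o(1/N)$. So the normalizing constant is $1+o(1/N)$, and $\sum|q-p|=o(1/N)$. Also $q(I)/p(I)\to e^{-ab^m}\in(e^{-1},1)$. If $a$ is small enough, $q\in\mathcal N_\eta(I)$ eventually. The total variation distance between the laws of the two samples tends to zero, so no estimator is consistent under both $p$ and $q$.

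(b) A positive part is consistent only if the estimator itself is, so it suffices to treat linear estimators. We construct three tables. The third is essentially the average of the first two wherever data can occur, but not at $I$.

Let $B=\min(D,\Lambda^{1/2})/2$ and $\lambda=\{(\log\Lambda)/B\}^{1/2}$. Then $\lambda\to0$ and $\lambda B/\log\Lambda\to\infty$. Fix a compactly supported $\zeta\in C^m(\mathbb R)$ with $\zeta(u)=u(\frac12-u)_+^{m+1}$ for $u\ge0$. Fix a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. With $w(u)=\lambda\Lambda\zeta(u)$, put

$$F_0=1,\qquad F_1(u)=e^{-w(u)},\qquad F_2(u)=\tfrac12\{1+\chi(\Lambda u-B)e^{-w(u)}\}.$$

Let $u_J=V(x)-V(J/k)$, so that $p(J)=p(I)e^{\Lambda u_J}$. Define $q_j(J)=p(J)F_j(u_J)/Z_j$, where $Z_j$ normalizes.

*Masses.* We have $\zeta\ge0$ on $[0,\infty)$ and $|\zeta(u)|\le C|u|$. So for large $N$,

$$p(J)F_j(u_J)\le p(I)e^{\Lambda\max(u_J,0)}.$$

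The cells with $u_J<1/2$ therefore contribute at most $N^{-1/2}$ to each $Z_j$, and on the remaining cells $F_j=1$. Hence $Z_j\to1$, and $q_j(I)/p(I)\to c_j$, where $c_0=c_1=1$ and $c_2=1/2$.

The cells with $\Lambda u_J<B$ contribute at most $e^{B-D}/N=o(1/N)$ to each $Z_j$, and on the remaining cells $2F_2=F_0+F_1$. Consequently,

$$\sum_J|2Z_2q_2(J)-Z_0q_0(J)-Z_1q_1(J)|=o(1/N).\tag{14}$$

*Smoothness.* By (V1) and the chain rule, $q_j\in\mathcal N_\eta(I)$ eventually if $\log F_j$ and its first $m$ derivatives are uniformly $o(\Lambda)$. This is clear for $j=0,1$. For $j=2$, note that $1/2\le F_2\le1$, and that $F_2$ is constant on each of $(-\infty,(B-1)/\Lambda]$ and $[1/2,\infty)$.

On $[(B-1)/\Lambda,1/4]$ we have $w\ge c\lambda B$, so $e^{-w}$ is smaller than every negative power of $\Lambda$. Each differentiation costs at most a factor $C\Lambda$. The derivatives of $\log F_2$ therefore tend to zero there.

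On $[1/4,1/2)$ we have $\chi(\Lambda u-B)=1$. With $s=1/2-u$, we have $w\asymp\lambda\Lambda s^{m+1}$. Thus $|w^{(i)}|\le Cws^{-i}$ and $s^{-1}\le C(\Lambda/w)^{1/(m+1)}$. The derivatives of $\log(1+e^{-w})$ with respect to $w\ge0$ are $O(e^{-w})$. By Faà di Bruno's formula, for $1\le i\le m$,

$$|(\log F_2)^{(i)}|\le Ce^{-w}\sum_{n=1}^iw^ns^{-i}\le C\Lambda^{i/(m+1)}=o(\Lambda).$$

*Conclusion.* Suppose that $\sum_n\omega(X_n)$ is consistent under all three tables, and let

$$\varphi_j(\xi)=\sum_Jq_j(J)\exp\{\mathrm i\xi\omega(J)/p(I)\}.$$

Then $\varphi_j(\xi)^N\to e^{\mathrm ic_j\xi}$ uniformly on $[0,1]$. Taking continuous logarithms gives $N\log\varphi_j(1)\to\mathrm ic_j$, and hence $N\{\varphi_j(1)-1\}\to\mathrm ic_j$. By (14),

$$2Z_2\{\varphi_2(1)-1\}-Z_0\{\varphi_0(1)-1\}-Z_1\{\varphi_1(1)-1\}=o(1/N).$$

So $2c_2=c_0+c_1$, which is false. □

**PROOF OF THEOREM 6.** Here $\tilde p$ and $\mu_h$ refer to the kernel $W$. Since $\tilde p(I\mid h)\le2^d\tilde p(I\mid2h)$,

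$$p^*(I\mid h)\le2^{d/3}\tilde p(I\mid h)\le Ch^{-d}.\tag{15}$$

Put $\sigma^2=k^2/(16\Lambda)$ and $I_0=kx_0$. Then $p(J)=\{1+o(1)\}\phi_\sigma(J-I_0)$ uniformly on $T$. Along a subsequence, one of four cases holds.

*Case 1: $\Lambda h/k$ is bounded.* Depths of adjacent cells differ by $O(\Lambda/k)=o(1)$, so there is a cell with $-1\le D(I)\le0$. We have $p(J)\le p(I)e^{C\Lambda|J-I|/k}$. Let $A=(\log\Lambda)^{1/2}$ and $\rho=Ak/\Lambda$. The expected count within distance $\rho$ of $I$ is at most $C(A/\Lambda)^de^{CA}\to0$. The contribution of the other observations to $\tilde p(I\mid h)$ has mean at most

$$Cp(I)h^{-d}\sum_{v\in\mathbb Z^d,\,|v|>\rho}e^{-c|v|^2/h^2+C|v|/h}=o(p(I)),$$

because $\rho/h\to\infty$. By (15), $p^*(I\mid h)/p(I)\to0$ in probability, a contradiction.

*Case 2: $h/\sigma\to\infty$.* At the cell nearest $I_0$ we have $p(I)\asymp\sigma^{-d}$, and (15) again gives a contradiction.

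In the remaining cases $\Lambda h/k\to\infty$, so $h\to\infty$, and also $h=o(k)$. The cells used will satisfy $I/k\to x_0$ and $\mu_{sh}(I)\asymp p(I)=N^{o(1)}/K$ for $s=1,2$. Their depths are negative, and the relative variances are at most $C/\{Nh^d\mu_{sh}(I)\}\to0$. The hypothesis therefore forces $\mu_h^{4/3}\mu_{2h}^{-1/3}/p\to1$ at these cells.

*Case 3: $h/\sigma\to\tau\in(0,\infty)$.* Fix $z\in\mathbb R^d$, and take the cell nearest $I_0+\sigma z$. By convergence of Riemann sums,

$$\sigma^d\mu_{sh}(I)\to g_s(z)=\int W(u)\phi_1(z-s\tau u)\,du.$$

Thus $g_1=\phi_1^{3/4}g_2^{1/4}\le\frac34\phi_1+\frac14g_2$. Both sides integrate to 1, so equality holds, and $g_1=g_2=\phi_1$. The characteristic function of $W$ is then identically 1, which is impossible.

*Case 4: $\Lambda h/k\to\infty$ and $h/\sigma\to0$.* Fix $\xi\in\mathbb R^d$, and take the cell nearest $I_0+\sigma^2\xi/h$. For $J=I-shu$,

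$$p(J)/p(I)=\exp\{sh\,u\cdot(I-I_0)/\sigma^2-s^2h^2|u|^2/2\sigma^2\}.$$

By dominated convergence, $\mu_{sh}(I)/p(I)\to M(s\xi)$, where $M(\xi)=\int W(u)e^{\xi\cdot u}\,du$. Hence $4\log M(\xi)=\log M(2\xi)$ for every $\xi$. Comparing Taylor coefficients shows that every cumulant of $W$ of order other than 2 vanishes. So $W$ is a centered normal density. □

## REFERENCES

AERTS, M., AUGUSTYNS, I. and JANSSEN, P. (1997). Sparse consistency and smoothing for multinomial data. *Statist. Probab. Lett.* **33** 41–48.

ALBERT, C., DUTFOY, A. and GIRARD, S. (2020). Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes* **23** 349–380.

DE VALK, C. (2016). Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes* **19** 687–717.

DONG, J. and SIMONOFF, J. S. (1995). A geometric combination estimator for $d$-dimensional ordinal sparse contingency tables. *Ann. Statist.* **23** 1143–1159.

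DONOHO, D. L. and JOHNSTONE, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

DREES, H. and DE HAAN, L. (2015). Estimating failure probabilities. *Bernoulli* **21** 957–1001.

HALL, P. and WEISSMAN, I. (1997). On the estimation of extreme tail probabilities. *Ann. Statist.* **25** 1311–1326.

HJORT, N. L. and JONES, M. C. (1996). Locally parametric nonparametric density estimation. *Ann. Statist.* **24** 1619–1647.

JONES, M. C. and FOSTER, P. J. (1993). Generalized jackknifing and higher order kernels. *J. Nonparametr. Statist.* **3** 81–94.

LOADER, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24** 1602–1618.

PÓLYA, G. (1923). Herleitung des Gaußschen Fehlergesetzes aus einer Funktionalgleichung. *Math. Z.* **18** 96–108.

SCHUCANY, W. R. and SOMMERS, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* **72** 420–423.

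SIMONOFF, J. S. (1983). A penalty function approach to smoothing large sparse contingency tables. *Ann. Statist.* **11** 208–218.

TERRELL, G. R. and SCOTT, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Ann. Statist.* **8** 1160–1163.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
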